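# SNML Can Have Polynomial Regret in Regular Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the worst-case regret of the sequential normalized maximum likelihood (SNML) predictor can be in a regular exponential family with finite minimax regret on its full parameter space. In every such family some Bayes mixture has regret $O(\ln n)$. In dimension $d\ge2$, a positive nondecreasing sequence $r_n$ is eventually a lower bound on the regret of SNML in some such family with finite Jeffreys integral if and only if $\sum_n r_n^{d/(2d-2)}n^{-3/2}<\infty$. The critical order is therefore $n^{1-1/d}$. If the Jeffreys integral may be infinite, the condition becomes $r_n=o(n)$. In dimension one the regret is at most $(\frac32+o(1))\ln n$, and the constant is attained.

## I. Introduction

The normalized maximum likelihood (NML) code minimizes the worst-case regret [2], but it requires the sample size in advance. There are two standard replacements when a sequence may be extended. One is the Bayes mixture with Jeffreys prior. The other is the SNML predictor [4], [5], which treats each observation as if it were the last.

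The two are usually regarded as almost equally good. Kotłowski and Grünwald [6] proved that SNML has regret $\frac d2\ln n+O(1)$ in exponential families, under a compactness condition that keeps the estimates away from the boundary. Hedayati and Bartlett [7] showed that SNML is exactly optimal precisely when it is exchangeable, and the one-dimensional families where this happens were found in [8]. We know of no earlier superlogarithmic lower bound for SNML in a regular exponential family.

In *Extendable MDL* [1], Harremoës removes the restriction on the parameter space and makes two recommendations. The first is that Jeffreys prior should normally be preferred to SNML. No bound is given on how much can be gained. The second concerns exotic families, which have finite minimax regret but infinite Jeffreys integral. For these, NML and SNML are suggested as alternatives.

We find the limits of both recommendations for regular families with finite minimax regret. When Jeffreys prior is proper and $d\ge2$, its advantage over SNML can be almost $n^{1-1/d}$, and no larger. In exotic families of dimension $d\ge2$, the regret of SNML can be arbitrarily close to linear, although an exchangeable predictor with logarithmic regret always exists.

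Section II fixes notation and collects three tools. Sections III and IV treat finite and infinite Jeffreys integrals. Section V treats dimension one, including the exponentiated Cauchy example of [1]. A discussion follows, and all proofs are in the Appendix.

## II. Preliminaries

### A. Exponential families and regret

Let $P_0$ be a probability measure on $\mathbb R^d$ that is not concentrated on a hyperplane. Its exponential family consists of the distributions $P_\beta$ with densities
$$p_\beta(x)=\frac{e^{\beta x}}{Z(\beta)},\qquad \beta\in\Gamma^{\rm can}=\{\beta: Z(\beta)<\infty\},$$
with respect to $P_0$. The family is *regular* if $\Gamma^{\rm can}$ is open. In that case every interior point $x$ of the convex support is the mean of a unique member $P^x$ [10]. With $I_\beta$ the covariance matrix of $P_\beta$, the *Jeffreys integral* is $J=\int(\det I_\beta)^{1/2}d\beta$.

Put $h(x)=\sup_\beta(\beta x-\ln Z(\beta))$. A string $x^n$ with average $\bar x_n$ has maximal likelihood $L(x^n)=e^{nh(\bar x_n)}$. A predictor with density $Q$ has regret $\ln(L(x^n)/Q(x^n))$ on this string. The minimax regret is $\ln S_n$, where $S_n=\int L\,dP_0^n$ [2], [3]. We say that the family has *finite minimax regret* if $S_1<\infty$. Then $S_n\le S_1^n$ is finite for all $n$.

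### B. The SNML predictor

After seeing $x^t$, SNML predicts $y$ with density proportional to $H(y)=L(x^ty)/L(x^t)$. The normalizer depends on the string only through $t$ and $x=\bar x_t$:
$$K_t(x)=\int H\,dP_0=\int\exp\Big((t+1)h\Big(\frac{tx+y}{t+1}\Big)-th(x)\Big)dP_0(y).$$
Since $K_0=S_1$, finite minimax regret is exactly what allows SNML to start from the empty string. The likelihood ratios telescope, so
$$\mathrm{REG}_{\rm SNML}(x^n)=\sum_{t=0}^{n-1}\ln K_t(\bar x_t).\tag{1}$$
We write $R_n$ for the supremum of (1) over strings in the support of $P_0$.

Suppose that $P^x$ exists, with density $\hat p$, and put $D_\beta=D(P^x\Vert P_\beta)$. Then
$$H(y)=\sup_\beta p_\beta(y)e^{-tD_\beta}\ \ge\ \hat p(y).\tag{2}$$
Thus $K_t(x)$ is at least 1 and is nonincreasing in $t$.

### C. Families with finite minimax regret

The following lemmas are auxiliary. One-dimensional results on these finiteness questions are due to Grünwald and Harremoës [9].

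**Lemma 1.** *A family is regular with finite minimax regret if and only if its convex support is a polytope $\Pi$ and $P_0$ has a point mass at every vertex. If $a$ is the smallest vertex mass, then $h$ is continuous on $\Pi$ and $0\le h\le\ln(1/a)$ there.*

For such a family $K_t$ is continuous on $\Pi$. Hence $K_t\ge1$ on all of $\Pi$, the sequence $R_n$ is nondecreasing, and $\rho_t=\max_\Pi K_t-1$ is nonincreasing.

For a facet $F$, let $\ell_F$ be the affine function that vanishes on $F$ and has range $[0,1]$ on $\Pi$. The *layers* of $F$ are the sets $\{\ell_F=0\}$ and $\{2^{-k-1}<\ell_F\le2^{-k}\}$ for $k\ge0$.

**Lemma 2.** *A regular family with finite minimax regret has $J<\infty$ if and only if, for every facet, the square roots of the $P_0$-masses of its layers have a finite sum.*

**Lemma 3.** *Every regular family with finite minimax regret has a proper prior whose Bayes mixture has worst-case regret at most $(d+o(1))\ln n$.*

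## III. Finite Jeffreys integral

Formula (2) shows what can go wrong. Suppose that many unseen outcomes can each be given probability about $1/n$ at little cost in fit, but each by a different parameter. A Bayes mixture averages over these parameters, whereas SNML adds the probabilities and pays for all of them at every step. A finite Jeffreys integral limits the number of such outcomes, and the next theorem gives the exact limit.

**Theorem 4.** *Let $d\ge2$ and let $r_n$ be positive and nondecreasing. The following are equivalent.*

1. *Some regular $d$-dimensional family with finite minimax regret and $J<\infty$ has $R_n\ge r_n$ for all large $n$.*
2. $\displaystyle\sum_{n} r_n^{\,d/(2d-2)}\,n^{-3/2}<\infty.$

*If 2 holds, the family can be chosen discrete and such that, for every large $n$, there is a string on which SNML has regret at least $r_n$ while the Jeffreys mixture has regret at most $\frac d2\ln n+O(1)$.*

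Taking $r_n=R_n$ shows that every regular family with finite minimax regret, $J<\infty$ and $d\ge2$ has $R_n=o(n^{1-1/d})$.

**Example 5.** The sequence $(n/\ln^\gamma n)^{1-1/d}$ satisfies the conditions exactly when $\gamma>2$. With two parameters and a proper Jeffreys prior, SNML can thus have regret at least $\sqrt n/(\ln n)^{1+\varepsilon}$ for all large $n$ if $\varepsilon>0$, but not if $\varepsilon=0$.

## IV. Infinite Jeffreys integral

In exotic families, sublinearity is the only general bound.

**Theorem 6.** *Let $d\ge2$. Every regular $d$-dimensional family with finite minimax regret has $R_n=o(n)$. For every positive sequence $r_n=o(n)$ there is such a family with $J=\infty$ and $R_n\ge r_n$ for all large $n$.*

By Lemma 3, an exponential prediction system in the sense of [1] has logarithmic regret in the same family.

The bad strings in Theorems 4 and 6 depend on $n$. If we only ask for infinitely many $n$, the prefixes of a constant sequence suffice.

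**Theorem 7.** *Let $d\ge2$ and let $r_n=o(n)$ be positive. There is a regular $d$-dimensional family with finite minimax regret in which SNML has regret at least $r_n$ on the string $(0,\dots,0)$ for infinitely many $n$. If $r_n=o(n^{1-1/d})$, the family can be chosen with $J<\infty$.*

## V. One-dimensional families

In dimension one the regret stays logarithmic, but it can be three times the minimax value.

**Theorem 8.** *Every regular one-dimensional family with finite minimax regret satisfies*
$$R_n\le\big(\tfrac32+o(1)\big)\ln n .$$
*Equality holds for some such family with $J<\infty$ and $\ln S_n\le\frac12\ln n+O(1)$.*

The exotic family in [1], [9] is not regular, so we treat it separately.

**Example 9.** Let $P_0$ be the equal mixture of a point mass at 0 and the law of $e^Y$, where $Y$ is standard Cauchy. Then
$$\ln S_n\le\tfrac12\ln n+\ln\ln n+O(1),$$
while SNML has regret at least $(1-o(1))\ln n$ along the sequence $x_t=\exp(t^{3/4})$. Asymptotically this is at least twice the minimax regret.

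## VI. Discussion

Some restriction such as the one in [6] is necessary for SNML to have logarithmic regret. Bounded outcomes, finite minimax regret and a proper Jeffreys prior do not suffice, even together.

Our examples have mass at very many scales near the boundary, and polynomial regret requires this. Suppose a family as in Lemma 1, with $d\ge2$, satisfies $P_0(0<\ell_F\le s)=O(s^\alpha)$ for some $\alpha>0$ and all facets. Apply Lemma 11 below, with $N$ a large multiple of $\ln t$ when $2^u\le t$ and $N=0$ otherwise. This gives $R_n=O((\ln n)^{2d+1})$. We have not determined the best power of the logarithm in that case. Nor have we treated families in which SNML needs an initial string.

## VII. Appendix

The letters $c$ and $C$ denote positive constants that may depend on the family and may change from line to line. Constants with subscript $d$ depend only on the dimension.

### A. Proof of Lemma 1

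Suppose the family is regular and $S_1<\infty$. Every $P_\beta$ is bounded by the finite measure $e^hP_0$, so some ball $\{|x|\le r\}$ has probability at least $1/2$ under all $P_\beta$. Hence $Z(\beta)\le2e^{r|\beta|}$ on $\Gamma^{\rm can}$. By Fatou's lemma $\Gamma^{\rm can}$ is closed, and so it equals $\mathbb R^d$. The same bound now shows that the support is bounded.

If $\beta$ exposes a point $v$ of the convex support, then $P_{s\beta}\to\delta_v$ weakly as $s\to\infty$. Thus $e^hP_0$ gives mass at least 1 to every neighbourhood of $v$, and hence to $v$. There are therefore finitely many exposed points, all atoms of $P_0$. Exposed points are dense among extreme points [11, Thm. 18.6], so the convex support is their convex hull.

Conversely, bounded support implies regularity. At a vertex $v$ we have $h(v)\le-\ln P_0(v)$, so convexity gives $0\le h\le\ln(1/a)$ on $\Pi$, and $S_1\le1/a$. A closed convex function that is finite on a polytope is continuous on it [11, Thm. 10.2]. ∎

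We record a useful parametrization. For any $\beta$, let $v$ be a vertex maximizing $\beta x$. Then $\beta$ is a nonnegative combination of the outer normals of the facets through $v$, and $d$ linearly independent normals suffice. Put $z=(\ell_{F_1},\dots,\ell_{F_d})$ for these facets. Then
$$p_\beta=e^{-b\cdot z}/Z_b,\qquad b\in[0,\infty)^d,\qquad a\le Z_b\le1,\tag{3}$$
where $Z_b=\int e^{-b\cdot z}dP_0$. We call each of the finitely many maps $z$ a *chart*.

### B. Proof of Lemma 2

Put $G_F(s)=\int\ell_F^2e^{-s\ell_F}dP_0$ and $m_k=P_0(2^{-k-1}<\ell_F\le2^{-k})$. We have
$$\sqrt{G_F(s)}\le\sum_k\sqrt{m_k}\,2^{-k}e^{-s2^{-k-2}},$$
and $\sqrt{G_F(s)}\ge\sqrt{m_k}\,2^{-k-1}/e$ for $2^k\le s\le2^{k+1}$. So $\sum_k\sqrt{m_k}$ and $\int_0^\infty\sqrt{G_F}$ are finite together.

In a chart, Hadamard's inequality bounds the determinant of the covariance of $z$ by $a^{-d}\prod_iG_{F_i}(b_i)$. Integration over $b$ proves sufficiency.

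For necessity, use affine coordinates $(y,\ell_F)$ with $y\in\mathbb R^{d-1}$, and parameters $(\gamma,-s)$ with $|\gamma|\le1$ and $s\ge0$. These distributions have densities at least $ce^{-s\ell_F}$. Let $f=\alpha+\eta\cdot y+\lambda\ell_F$. The vertices of $F$ affinely span $\{\ell_F=0\}$, so $Ef^2\ge c(\alpha^2+|\eta|^2)$. Consequently
$$\lambda^2E\ell_F^2\le2Ef^2+2E(\alpha+\eta\cdot y)^2\le CEf^2 .$$
The covariance matrix therefore dominates $c\,\mathrm{diag}(1,\dots,1,G_F(s))$, and $J\ge c\int_0^\infty\sqrt{G_F}$. ∎

### C. Proof of Lemma 3

The function $Z_F(s)=\int e^{-s\ell_F}dP_0$ is continuous, positive and strictly decreasing from 1. For $N=2^j$, the grid $\{s\ge0:NZ_F(s)\in\mathbb Z\}$ has at most $N$ points. Round each $b_i$ in (3) down to its grid, obtaining $b'$. Then
$$Z_{b'}-Z_b\le\sum_i\big(Z_{F_i}(b_i')-Z_{F_i}(b_i)\big)\le d/N .$$
Also $e^{-b'\cdot z}\ge e^{-b\cdot z}$. So rounding loses at most a factor $e^{d/a}$ in likelihood on any string of length $n\le N$. For each $j\ge1$, spread prior mass $1/(j(j+1))$ uniformly over the $O(2^{jd})$ grid parameters. The regret is at most $d\ln n+2\ln\ln n+O(1)$. ∎

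### D. The construction

Each stage contains many outcomes that can be favoured one at a time. This resembles the star configurations used for lower bounds in active learning [12].

**Lemma 10.** *Let $d\ge2$, and let the positive integers $n_j,N_j$ satisfy $\sum_j(N_j^{d-1}+2^d)/n_j\le1/2$. There is a discrete regular family with finite minimax regret, with atoms $0$ and $v_j$, such that the following hold.*

*(a) For $2\le n\le n_j$, SNML has regret at least $c_d\,nN_j^{d-1}/n_j$ on $x^n=(v_j,0,\dots,0)$.*

*(b) If $\sum_j(N_j^d/n_j)^{1/2}<\infty$, then $J<\infty$, and the Jeffreys mixture has regret at most $\frac d2\ln n_j+\ln J+C_d$ on the same strings.*

*Proof.* Put $a_0=2^{-d-1}$ and $\kappa=a_0\exp(-2d-(2^d+1)/a_0)$. Give the first stage the scale $\sigma_j=1/2$, and define recursively
$$\theta_j=\tfrac\kappa2\,\sigma_j\,n_j^{-dN_j-1},\qquad \sigma_{j+1}=\theta_j/n_j .$$
Stage $j$ consists of the two sets
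$$B_j=\Big\{\sigma_j(n_j^{-s_1},\dots,n_j^{-s_d}):\ s_1,\dots,s_{d-1}\in\{1,\dots,N_j\},\ \sum_{i=1}^d s_i=dN_j\Big\},$$
$$C_j=\theta_j\big(\{0,1\}^d\setminus\{0\}\big).$$
Give each of their points mass $1/n_j$, and put $v_j=\theta_j(1,\dots,1)$. Divide the remaining mass equally among the vertices of $[0,1]^d$. Lemma 1 applies, with $a\ge a_0$.

Fix $j$ and $1\le t\le n_j$. The box $O=[0,\sigma_{j+1}]^d$ contains the origin, all later stages, and no other atoms. Let $A=P_0(O)$, and let $\xi$ be the mean of $P_0(\cdot\mid O)$. Jensen's inequality gives $h(\xi)\le-\ln A$. Every coordinate of $\xi$ is at most $\lambda=\theta_j/t$, so $\bar x_t=(1-\lambda)\xi+\lambda w$ for some $w\in[0,1]^d$. Convexity of $h$ gives
$$L(x^t)\le A^{-t}/a_0.\tag{4}$$

Take $y\in B_j$ and $\beta=-b$, where $b_i=1/y_i$. Then $b\cdot y=d$ and $b\cdot v_j\le d$. Every atom $y'$ outside $O\cup C_j\cup\{y\}$ has $y_i'\ge n_jy_i$ for some $i$. Within $B_j$ this holds because the exponents have constant sum. The remaining atoms have a coordinate at least $\sigma_j$. Therefore
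$$Z_b\le A+2^d/n_j+e^{-n_j}\le A+(2^d+1)/n_j.\tag{5}$$
Since $Z_b\le1$, we have $L(x^ty)\ge e^{-2d}Z_b^{-t}$. Now (4) and (5) give $H(y)\ge\kappa$.

The distribution $P^{\bar x_t}$ has mean $v_j/t$, so $\hat p(y)y_1/n_j\le\theta_j$. Hence $\hat p(y)\le\kappa/2$. By (2),
$$K_t(\bar x_t)-1=\int(H-\hat p)\,dP_0\ge\frac{\kappa N_j^{d-1}}{2n_j}.$$
Substitution in (1) proves (a), with $c_d=\kappa/8$.

For (b), each facet $y_i=1$ has only finitely many layers of positive mass. For the facet $y_i=0$, the set $B_j$ meets at most $dN_j$ layers. By the Cauchy–Schwarz inequality, stage $j$ adds at most $(dN_j^d/n_j)^{1/2}+2(2^d/n_j)^{1/2}$ to the sum in Lemma 2. So $J<\infty$.

Finally let $b\in[1/\theta_j,2/\theta_j]^d$. Every atom outside $O\cup C_j$ has a coordinate at least $n_j\theta_j$, so (5) holds again. The likelihood of $x^n$ at $\beta=-b$ is thus at least $\kappa L(x^n)$. The atoms $0$ and $\theta_je_i$ give
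$$\mathrm{Var}_\beta(\gamma\cdot X)\ge\sum_iP_\beta(0)P_\beta(\theta_je_i)\theta_j^2\gamma_i^2\ge a_0e^{-2}\theta_j^2|\gamma|^2/n_j .$$
This box of parameters therefore contributes at least $(a_0e^{-2}/n_j)^{d/2}$ to $J$, which proves the regret bound. ∎

### E. The cost of one step

For each facet, take the mass outside its $N$ heaviest layers. Let $T(N)$ be the sum of these masses over all facets, and put
$$W(\delta)=\inf_{N=0,1,2,\dots}\big(T(N)+N^{d-1}\delta\big).$$

**Lemma 11.** *In a regular family with finite minimax regret and $d\ge2$, for all $t\ge1$,*
$$\rho_t\le\frac Ct+C\sum_{k=0}^\infty(k+1)^d\,2^{-k}\,W(2^k/t).\tag{6}$$

*Proof.* It suffices to bound $K_t(x)$ uniformly over interior points $x$. Let $U=X-x$, where $X$ has law $P^x$. Put $n=t+1$ and
$$\phi(\gamma)=\ln Ee^{\gamma U},\qquad g(u)=\sup_\gamma\big(\gamma u-n\phi(\gamma)\big).\tag{7}$$
Then $H(y)=\hat p(y)e^{g(y-x)}$.

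*Outcomes with $H\le8\hat p/a$.* The set $\mathcal B=\{n\phi\le1\}$ is compact and convex, with 0 in its interior. We have $EU=0$ and $e^w-1-w\ge\min(w^2,1)/3$. Hence, for $\gamma\in\mathcal B$,
$$E\min\big((\gamma U)^2,1\big)\le3(e^{\phi(\gamma)}-1)\le6\phi(\gamma)\le6/n.\tag{8}$$
Let $\mathcal U=\{u:|\gamma u|\le1\text{ for all }\gamma\in\mathcal B\}$. Choose $\gamma_1,\dots,\gamma_d\in\mathcal B$ with maximal absolute determinant. By Cramer's rule, every point of $\mathcal B$ is a combination of them with coefficients in $[-1,1]$. So $u\notin\mathcal U$ implies $|\gamma_iu|>1/d$ for some $i$, and (8) gives $\Pr(U\notin\mathcal U)\le6d^3/n$.

For $u\in\mathcal U$, the concave function $\gamma u-n\phi(\gamma)$ vanishes at 0 and is nonpositive on the boundary of $\mathcal B$. Its supremum is therefore attained in $\mathcal B$. There (8) gives $\phi(\gamma)\ge\gamma^T\Sigma\gamma/6$, where $\Sigma=E[UU^T;U\in\mathcal U]$. On the event $U\in\mathcal U$, the vector $U$ lies almost surely in the range of $\Sigma$. So $g(U)\le3U^T\Sigma^+U/(2n)$ on this event, where $\Sigma^+$ is the pseudoinverse. Consequently
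$$E\min(g(U),1)\le(6d^3+3d/2)/n .$$
Since $\min(e^g,8/a)\le1+(8/a)\min(g,1)$, these outcomes contribute at most $1+C/t$ to $K_t(x)$.

*Outcomes with $H>8\hat p/a$.* Since $H\le1/a$, these outcomes are partitioned by the sets
$$E_k=\{y\in\Pi:\ H(y)>8\hat p(y)/a,\ \ 2^{-k-1}<aH(y)\le2^{-k}\},\qquad k\ge0 .$$
On $E_k$ we have $\hat p<2^{-k-3}$. Let $y\in E_k$. By (2) and (3), some parameter in some chart satisfies
$$e^{-b\cdot z(y)}e^{-tD_\beta}>2^{-k-1}.$$
Thus $D_\beta<(k+1)/t$. Moreover $p_\beta(y')>2^{-k-2}$ whenever $z(y')\le\frac{k+2}{k+1}z(y)$ coordinatewise. If such a point $y'$ lies in $E_k$, then $(\sqrt{p_\beta}-\sqrt{\hat p})^2\ge2^{-k-6}$ at $y'$. The inequality $D_\beta\ge\int(\sqrt{p_\beta}-\sqrt{\hat p})^2dP_0$ now gives
$$P_0\Big\{y'\in E_k:\ z(y')\le\tfrac{k+2}{k+1}z(y)\Big\}\le\delta_k:=\frac{(k+1)2^{k+6}}t.\tag{9}$$

Fix a chart, and let $E_k'$ be the set of $y\in E_k$ that satisfy (9) in this chart. For each of $z_1,\dots,z_{d-1}$, keep only the $N$ heaviest layers. This discards mass at most $T(N)$. Split each retained dyadic interval into $k+1$ equal intervals. Within one of these, any two values have ratio at most $(k+2)/(k+1)$. The retained points now form at most $((k+1)N)^{d-1}$ columns, in which $z_d$ is unrestricted.

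If $y\in E_k'$ lies in a column, (9) bounds the mass of all points of $E_k$ in that column with $z_d\le z_d(y)$. Let $z_d(y)$ increase to its supremum over such $y$, taking the maximum if it exists. It follows that $E_k'$ has mass at most $\delta_k$ in each column, so
$$P_0(E_k')\le T(N)+((k+1)N)^{d-1}\delta_k .$$
Optimizing over $N$ and summing over the charts gives $P_0(E_k)\le C(k+1)^dW(2^k/t)$. Since $H\le2^{-k}/a$ on $E_k$, (6) follows. ∎

### F. Proof of Theorem 4

Put $q=d/(2d-2)$, so that $1/2<q\le1$. Since $r_n$ is nondecreasing, condition 2 is equivalent to $\sum_j2^{-j/2}r_{2^j}^q<\infty$.

Assume condition 2. Take $n_j=2^j$ and $N_j=\lceil(2r_{2^j}/c_d)^{1/(d-1)}\rceil$. Then $\sum_j(N_j^d/n_j)^{1/2}<\infty$, so the mass condition in Lemma 10 holds once finitely many stages are omitted. For $2^{j-1}<n\le2^j$, that lemma gives SNML regret at least $r_{2^j}\ge r_n$ and Jeffreys regret at most $\frac d2\ln n+O(1)$.

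Conversely, take a family as in condition 1. We first use a standard estimate of Stechkin type. Let $\mu_1\ge\mu_2\ge\cdots$ be the layer masses of one facet in decreasing order. Then $\sum_{m>2^i}\mu_m\le\sum_{k\ge i}2^k\mu_{2^k}$, and hence
$$\sum_{i\ge0}\Big(2^i\sum_{m>2^i}\mu_m\Big)^{1/2}\le4\sum_{k\ge0}2^k\sqrt{\mu_{2^k}} .$$
The right side is finite by Lemma 2 and Cauchy condensation. Summing over the facets,
$$\sum_{i\ge0}\sqrt{2^iT(2^i)}<\infty.\tag{10}$$

Next we show that $\omega_l=2^{-l/2}\big(2^lW(2^{-l})\big)^q$ is summable over $l\in\mathbb Z$. For $l<0$ this follows from $W\le T(0)$ and $q>1/2$. For $l\ge0$, let $i(l)$ be the least $i\ge0$ with $2^lT(2^i)\le2^{i(d-1)}$. Taking $N=2^{i(l)}$ gives
$$\omega_l\le2\cdot2^{(d\,i(l)-l)/2}.$$
The terms with $i(l)=0$ have a finite sum. If $i(l)=i+1$, then $2^{-l}<T(2^i)2^{-i(d-1)}$. For fixed $i$, these terms are bounded by a geometric series with sum at most $C\sqrt{2^iT(2^i)}$. Now apply (10).

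By (6) and the subadditivity of $s\mapsto s^q$,
$$2^{-j/2}(2^j\rho_{2^j})^q\le C2^{-j/2}+C\sum_{k\ge0}(k+1)^d2^{-k/2}\omega_{j-k},$$
which is summable over $j\ge0$. By (1) and the monotonicity of $\rho_t$,
$$R_{2^m}\le\ln S_1+\sum_{j<m}2^j\rho_{2^j}.$$
Using subadditivity again, we obtain
$$\sum_m2^{-m/2}R_{2^m}^q\le C+C\sum_j2^{-j/2}(2^j\rho_{2^j})^q<\infty .$$
This implies condition 2. It also gives $R_n=o(n^{1-1/d})$. ∎

### G. Proof of Theorem 6

Since $T(N)\to0$, we have $W(\delta)\to0$ as $\delta\to0$. Also $W\le T(0)$. Dominated convergence in (6) gives $\rho_t\to0$, and so $R_n=o(n)$.

For the lower bound we may assume $r_n\ge n^{1-1/d}$. Choose the integers $N_j$ so that $n_j=2^jN_j^{d-1}$ increases and $r_n\le c_d2^{-j}n$ for all $n>n_{j-1}$. Omit finitely many stages to meet the mass condition. Lemma 10(a) gives $R_n\ge r_n$ for $n_{j-1}<n\le n_j$. Theorem 4 then forces $J=\infty$. ∎

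### H. Proof of Theorem 7

Use the family of Lemma 10, and suppose that the stages after $j$ have total mass at most $1/n_j$. Then $A\le P_0(0)+1/n_j$. The all-zero string has $L(x^t)=P_0(0)^{-t}$, so the outcome 0 contributes exactly 1 to $K_t(0)$. For $y\in B_j$ and $t\le n_j$, (5) gives
$$H(y)\ge\exp\big(-d-(2^d+2)/a_0\big).$$
The regret at length $n_j$ is therefore at least $c_d'N_j^{d-1}$.

Put $N_j=\lceil(r_{n_j}/c_d')^{1/(d-1)}\rceil$. Starting from $n_0=2$, choose $n_j>n_{j-1}$ so large that $(N_j^{d-1}+2^d)/n_j\le2^{-j}/n_{j-1}$ for $j\ge1$. This ensures both mass conditions. If $r_n=o(n^{1-1/d})$, we can also require $N_j^d/n_j\le4^{-j}$, and then $J<\infty$. ∎

### I. Proof of Theorem 8

*Upper bound.* We may take $\Pi=[0,1]$ and $0<x<1$. Use the notation (7). If $V$ is the variance function, then $h''=1/V$, and Taylor's theorem gives
$$g(u)=n\Big(h\big(x+\tfrac un\big)-h(x)-h'(x)\tfrac un\Big)=\frac{u^2}{2nV(\xi)}$$
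for some $\xi$ between $x$ and $x+u/n$.

Fix $0<\varepsilon<1/2$. Choose $0<x_0<1/4$ such that $P^\xi(0)\ge1-\varepsilon$ for $\xi\le2x_0$, and likewise at the endpoint 1. On $[x_0,1-x_0]$, continuity of $V$ gives $K_t=1+(\frac12+o(1))/t$ uniformly. By symmetry it remains to treat $x<x_0$, and we may assume $n\ge1/x_0$.

The Cauchy–Schwarz inequality gives $\xi^2\le\varepsilon E^\xi X^2$, so
$$V(\xi)\ge(1-\varepsilon)E^\xi X^2\ge\xi^2/(2\varepsilon).$$
If $u<0$, then $|u|\le x\le2\xi$. Hence $g(u)\le4\varepsilon/n$ and $e^{g(u)}-1\le8\varepsilon/n$. If $u>0$, then $E^\xi X^2\ge E^xX^2\ge V(x)$, because the family is stochastically increasing. Hence
$$E[g(U);U>0]\le\frac1{2n(1-\varepsilon)} .$$
For $u>0$, let $\gamma_u>0$ be the maximizer in (7). Then
$$e^{g(u)}-1-g(u)=\int_0^{\gamma_u}(e^{\gamma u-n\phi}-1)(u-n\phi')\,d\gamma\le\int_0^\infty e^{-n\phi}\,u(e^{\gamma u}-1)\,d\gamma .$$
The last integrand is nonnegative for every real $u$, and $E[U(e^{\gamma U}-1)]=\phi'e^\phi$. So
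$$E[e^{g(U)}-1-g(U);U>0]\le\int_0^\infty e^{-t\phi}\phi'\,d\gamma=\frac1t .$$
Altogether $t(K_t-1)\le1+\frac1{2(1-\varepsilon)}+8\varepsilon$. Thus $\limsup t\rho_t\le3/2$, and (1) gives the upper bound.

*Lower bound.* We first fix all the masses. For $j\ge3$, put $n_j=2^{j^2}$ and $M_0=0$, and let
$$M_l=2^{-j}(1+1/j)^{l-m},\qquad w_l=M_l-M_{l-1},\qquad 1\le l\le m,$$
where $m=m_j$ is so large that $M_1\le1/(jn_j)$.

The positions depend on numbers $\Lambda=\Lambda_j\ge2$ chosen below. Start with $\sigma_3=1/2$. Stage $j$ has mass $w_l$ at $u_l=\sigma_j\Lambda^{l-m-1}$ and mass $2^{-j}$ at $\theta=u_1/\Lambda$. Put $\sigma_{j+1}=\theta/\Lambda$. The points 0 and 1 each get mass $1/4$. The square roots of the masses in stage $j$ sum to $O(j2^{-j/2})$, so $J<\infty$ by Lemma 2.

Fix $j$, and put $O=[0,\sigma_{j+1}]$, $A=P_0(O)+2^{-j}$ and $p=2^{-j}/A$. Consider the sequence of zeros and $\theta$'s whose first $t$ entries contain $k=\max(0,\lfloor tp\rfloor-2)$ copies of $\theta$. Let $j2^j\le t\le n_j$, so that $tp\ge j$ and $2\le tp-k<3$. Write
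$$\Psi(k,t)=\Big(\frac k{tp}\Big)^k\Big(\frac{t-k}{t(1-p)}\Big)^{t-k}=\max_s\frac{e^{-sk}}{(1-p+pe^{-s})^t}.$$
The following three bounds hold up to factors that tend to 1 as $\Lambda\to\infty$. The convergence is uniform in the positions of the other stages, which lie in $O$ or in $[\sigma_j,1]$.

1. $L(x^t)\le A^{-t}\Psi(k,t)$. Indeed, $\bar x_t$ is the mean of $Q=(1-\lambda)P_0(\cdot\mid O)+\lambda\delta_\theta$ for some $\lambda=k/t+O(1/\Lambda)$, and Jensen's inequality gives $h(\bar x_t)\le D(Q\Vert P_0)$.
2. $L(x^ty)\ge A^{-t-1}\Psi(k',t+1)$, where $k'=k$ for $y\in O$ and $k'=k+1$ for $y=\theta$. Since $0<k'<(t+1)p$, the maximizing $s$ is positive. Take $\beta=-s/\theta$. Then $Z(\beta)\le A(1-p+pe^{-s})+e^{-s\Lambda}$, and $e^{\beta y}\ge e^{-s/\Lambda}$ on $O$.
3. $L(x^tu_l)\ge(A+M_l)^{-t-1}$. Take $\beta=-\Lambda^{-1/2}/u_l$. Then $Z(\beta)\le A+M_l+e^{-\sqrt\Lambda}$ and $\beta(k\theta+u_l)\to0$.

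Only finitely many $t$ and $l$ are involved, so we can fix $\Lambda_j$ such that
$$K_t(\bar x_t)\ge\frac{(1-p)\Psi(k,t+1)+p\Psi(k+1,t+1)}{\Psi(k,t)}+\frac1{\Psi(k,t)}\sum_l\frac{w_l}A\Big(1+\frac{M_l}A\Big)^{-t-1}-\frac1{jn_j}.$$

Now let $j\to\infty$. All estimates are uniform in the stated range of $t$. The first term equals $(f(k)+f(t-k))/f(t)$, where
$$f(k)=(k+1)^{k+1}/k^k=e\big(k+\tfrac12+O(1/k)\big).$$
It is therefore $1+(\frac12+o(1))/t$. In the second term, $0\le\ln\Psi(k,t)\le9/(tp(1-p))=o(1)$. Since $M_{l+1}-M_l\le(1+1/j)w_l$, the sum is at least
$$\frac j{j+1}\int_{M_1/A}^p(1+s)^{-t-1}ds=\frac{1-o(1)}t .$$
Thus $K_t(\bar x_t)\ge1+(\frac32-o(1))/t$. For $n_{j-1}<n\le n_j$ we have $\ln(j2^j)=o(\ln n)$, so (1) gives $R_n\ge(\frac32-o(1))\ln n$.

Finally, in any one-dimensional family, $L(x^n)$ is at most the likelihood at a fixed parameter plus the total variation of the likelihood in $\beta$. Integration over $x^n$ gives
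$$S_n\le1+\int E_\beta\Big|\sum_{i=1}^n(X_i-E_\beta X)\Big|\,d\beta.\tag{11}$$
In particular $S_n\le1+\sqrt n\,J$. ∎

### J. Details of Example 9

Write $\beta=-e^{-s}$ and
$$\zeta(s)=-\ln Z(\beta),\qquad G(s)=P_0(X>e^s)=\frac1{2\pi}\int_s^\infty\frac{dv}{1+v^2}.$$
The function $\zeta$ decreases from $\ln2$ to 0. Both $1-\exp(-e^w)-1_{w>0}$ and $e^{2w}\exp(-e^w)$ are $O(e^{-|w|})$. Convolving them with $|G'|$ gives
$$Z(\beta)=1-G(s)+O\big((1+s^2)^{-1}\big),\qquad \beta^2I_\beta=O\big((1+s^2)^{-1}\big).$$
In particular $\zeta(s)=G(s)+O(s^{-2})$ as $s\to\infty$.

For $|s|\le n$, bound the integrand in (11) by $\sqrt{nI_\beta}$. This range contributes $O(\sqrt n\ln n)$. Elsewhere use the bound $2nE_\beta X$, which contributes $2n(\zeta(n)+\ln2-\zeta(-n))=O(1)$. This proves the bound on $S_n$.

For the given sequence, put $e^\sigma=x_1+\dots+x_t$, so that $\sigma\sim t^{3/4}$. Then
$$\ln L(x^t)=\sup_s\big(t\zeta(s)-e^{\sigma-s}\big).$$
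The expression is negative for $s\le\sigma-\ln t$. Hence
$$\ln L(x^t)\le t\zeta(\sigma-\ln t)=tG(\sigma)+o(1).$$
For $y=e^v$ with $v\ge\sigma'=\sigma+\ln t$, the choice $s=v+\ln t$ gives $\ln L(x^ty)\ge tG(v)-o(1)$, uniformly in $v$.

The mean value range contains $(0,\infty)$, so $P^{\bar x_t}$ exists. Markov's inequality gives $P^{\bar x_t}(X\ge e^{\sigma'})\le t^{-2}$. Using (2) for $y<e^{\sigma'}$, we get
$$K_t(\bar x_t)\ge1-t^{-2}+(1-o(1))\int_{\sigma'}^\infty e^{-t(G(\sigma)-G(v))}|G'(v)|\,dv=1+\frac{1-o(1)}t,$$
because $t(G(\sigma)-G(\sigma'))\to0$ and $tG(\sigma)\to\infty$. Summation in (1) completes the proof. ∎
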